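# Logarithmic Regret Without Exploration in Sequential Price Competition With Unknown Single-Index Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sellers who compete on price for $T$ periods, with public prices and private demands. Each seller's mean demand is an unknown monotone function of an unknown linear combination of all prices. The known guarantees for this problem are polynomial in $T$ and rely on deliberate exploration. We show that exploration is unnecessary when unit costs fluctuate privately with smooth densities, however narrow their range. If sellers fit a shape-constrained least squares estimator to their entire histories and price greedily, then prices approach the Bayes–Nash equilibrium at rate $T^{-1/2}$ and every seller has regret $O(\log T)$. This regret is optimal even for linear demand. Competition is essential: over the same links, a monopolist must incur polynomial regret, and so must a seller who cannot see its rival's prices.

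## 1 Introduction

Bracale, Banerjee, Sun and Shi (2025a) introduced a model of price competition in which both the price sensitivities and the demand links are unknown. Their sellers explore together and then commit to their estimates. They obtain regret $\widetilde O(T^{5/7})$ and convergence to equilibrium at rate $\widetilde O(T^{-1/7})$. Their paper ends by asking whether sellers can escape the exploration–exploitation trade-off, using the whole history of prices and demands without falling into incomplete learning.

With constant costs, the trade-off cannot be escaped. Even a monopolist with linear demand must lose $\Omega(\sqrt T)$ (Keskin and Zeevi, 2014), and greedy least squares can settle on a wrong price (den Boer and Zwart, 2014). We therefore add one standard feature of oligopoly models: each seller's unit cost is random and privately observed (see, e.g., Spulber, 1995). The question then has a positive answer, and the unknown link has no effect on the order of the regret.

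**The Role of Competition in This Work.** A monopolist with demand $\psi(-p)$ needs the derivative of $\psi$ at a point, which is a hard nonparametric problem. A competing seller has demand $\psi(V-p)$, where $V$ is an index of its rivals' prices. If $V$ has a smooth density $f$, this seller needs only
$$
\mathbb E\,\psi'(V-p)=-\int\psi(u)f'(u+p)\,du .
$$
The right side is a smooth functional of $\psi$, so it can be estimated at the parametric rate. The seller does not know $V$ when it chooses a price, which smooths its objective. It sees the rivals' prices afterwards, so its data are not smoothed. Both facts matter:

| Setting (links of smoothness $\alpha>2$) | Minimax regret |
|---|---|
| Constant costs | $\Omega(\sqrt T)$, previously known |
| Random costs, no rival | $\Omega(T^{3/(2\alpha+1)})$ |
| Random costs, rival's prices hidden | $\Omega(T^{3/(2\alpha+2k+3)})$ |
| Random costs, rivals' prices public | $\Theta(\log T)$ |

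Here $k$ is the order at which the cost densities vanish at the ends of their supports.

## 2 Related Literature and Contributions

**Sequential Price Competition with Demand Learning.** Regret $\widetilde O(\sqrt T)$ is known for linear demand (Li et al., 2024) and for known links (Bracale et al., 2025b). The latter paper replaces the exploration phase by optimism. For general smooth demand, Light and Wang (2026) obtain mean squared price error $\widetilde O(T^{-1/2})$ from local experiments. We know of no earlier regret bound below $\sqrt T$ for competing sellers with unknown links.

**Greedy Pricing.** In parametric models, variation in covariates can make greedy policies attain logarithmic regret (Qiang and Bayati, 2016; Bastani et al., 2021). The closest nonparametric work is that of Chai et al. (2026). They study a monopolist with diverse features, under a boundary condition similar to our Assumption 3.4. Their greedy local polynomial policy has regret $T^{3/(2\alpha+1)}$ when the utility index is known, and they prove this optimal. Thus exogenous variation alone leaves the regret polynomial at every finite smoothness.

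**Smooth Functionals of Nonparametric Estimators.** Root-$n$ estimation of average derivatives is classical (Härdle and Stoker, 1989). Bickel and Ritov (2003) study estimators that attain this rate when plugged into smooth functionals. Our perturbation around an interior true parameter in Appendix E is an idea of Nickl (2007). Kuchibhotla et al. (2023) prove root-$n$ estimation of the index under convexity. These results concern independent samples, whereas our design is generated by the sellers' own estimates.

### 2.1 Summary of Key Contributions

**Complete learning.** Greedy pricing converges to equilibrium, although the early estimates can be wrong wherever there are no data (Proposition 5.1).

**Optimal regret.** Constrained least squares estimates marginal profit at the parametric rate (Proposition 5.2). This gives regret $O(\log T)$ (Theorem 5.3).

**Lower bounds.** The rate $\log T$ cannot be improved. It becomes polynomial if the rival is removed, if its prices are hidden, or if its price density has jumps (Theorem 5.4).

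**General Notation.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean norm is $|\cdot|$. Hölder spaces are denoted $\mathrm C^\alpha$, and $\mathrm C^{1,1}$ consists of functions with Lipschitz derivative. We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm. For a function of a seller's cost, $\|\cdot\|_r$ is the $L^r$ norm under the cost distribution.

## 3 Problem Formulation

There are $N\ge2$ sellers. In period $t$, seller $i$ privately learns its unit cost $c_i^{(t)}$, which lies in a compact interval $\mathcal C_i$. Costs are independent across sellers, identically distributed over time, and independent of the past. The sellers simultaneously post prices $p_i^{(t)}\in c_i^{(t)}+M$, where $M=[\underline m,\bar m]\subset[0,\infty)$ is the range of markups. Write $\mathcal P=\prod_i(\mathcal C_i+M)$. The prices become public, and seller $i$ alone observes
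$$
y_i^{(t)}=\lambda_i(\mathbf p^{(t)})+\varepsilon_i^{(t)},\qquad
\lambda_i(\mathbf p)=\psi_i(\langle\gamma_i,\mathbf p_{-i}\rangle-p_i). \tag{1}
$$
Both $\psi_i$ and $\gamma_i$ are unknown; the own-price sensitivity is absorbed into $\psi_i$. Given the past and the current costs and prices, $\varepsilon_i^{(t)}$ is centered and $\sigma$-sub-Gaussian. Noise may be correlated across sellers.

We also allow *passive* sellers, who always charge a fixed markup. The others are *active*, and all sellers may be active.

**Individual Regret.** For a model $z=(\psi,\gamma)$, let $\lambda_z$ be the corresponding mean demand. For a law $\nu$ of rival prices, put
$$
\pi_z(p;c,\nu)=(p-c)\int\psi(\langle\gamma,\mathbf x\rangle-p)\,\nu(d\mathbf x),\qquad G_z=\partial_p\pi_z .
$$
Let $z_i=(\psi_i,\gamma_i)$, and let $\nu_i^{(t)}$ be the conditional law of $\mathbf p_{-i}^{(t)}$ given everything before period $t$. Then
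$$
\operatorname{Reg}_i(T)=\mathbb E\sum_{t=1}^T\Big[\max_{p\in c_i^{(t)}+M}\pi_{z_i}(p;c_i^{(t)},\nu_i^{(t)})-\pi_{z_i}(p_i^{(t)};c_i^{(t)},\nu_i^{(t)})\Big].
$$
This dynamic benchmark knows the demand function and the rivals' current pricing rules, but not their current costs. When rival prices are determined by the past, it is the benchmark of Bracale et al. (2025a).

**Bayes–Nash Equilibrium.** Let $\Gamma_z(c;\nu)$ maximize $\pi_z(\cdot\,;c,\nu)$ over $c+M$. An equilibrium is a profile of rules $b_i^*$ such that $b_i^*=\Gamma_{z_i}(\cdot\,;\nu_i^*)$ for each active seller. Here $\nu_i^*$ is the law of $(b_j^*(c_j))_{j\ne i}$, and passive sellers keep their fixed rules.

### 3.1 Main Assumptions

Fix known constants $K,A>0$ and $\rho\in(0,1)$. Let $\mathcal U$ be a compact interval containing every index $\langle\gamma,\mathbf p_{-i}\rangle-p_i$ with $\mathbf p\in\mathcal P$ and $\|\gamma\|_1\le A$. Let $\mathcal F$ consist of the functions $\psi\in\mathrm C^{1,1}(\mathcal U)$ that satisfy, almost everywhere and for all $m\in M$,
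$$
|\psi|,|\psi'|,|\psi''|\le K,\qquad \psi'\ge1/K,\qquad A\,|\psi'-m\psi''|\le\rho\,(2\psi'-m\psi''). \tag{2}
$$
The class $\mathcal F$ is convex and is compact in $\mathrm C^1$. Put $\mathcal M=\mathcal F\times\{\|\gamma\|_1\le A\}$.

**Assumption 3.1.** For each active seller, $0<\|\gamma_i\|_1<A$. The link $\psi_i$ lies in $\mathrm C^\alpha$ for some $\alpha>2$ and satisfies (2) everywhere with strict inequalities.

At the markup $m=\psi/\psi'$, the last constraint in (2) is the contraction condition of Bracale et al. (2025a). It holds for increasing linear links if $A<2\rho$. If $A<\rho$, it holds for all increasing concave links, and for increasing $s$-concave links with $(1-s)\bar m\psi'\le\frac32\psi$. We impose it at every markup so that it survives averaging over rival prices.

**Lemma 3.2 (Best responses).** Let $z\in\mathcal M$ and $\mu=A/(K(A+\rho))$. Then $\pi_z(\cdot\,;c,\nu)$ is $\mu$-strongly concave on $c+M$, and the following hold uniformly in $z$, $c$ and $\nu$.

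(a) If $\tilde p$ maximizes over $c+M$ a function with derivative $\widetilde G$, then
$$|\Gamma_z(c;\nu)-\tilde p|\le\mu^{-1}|G_z(\tilde p;c,\nu)-\widetilde G(\tilde p)|.$$

(b) $|\Gamma_z(c;\nu)-\Gamma_z(c';\nu)|\asymp|c-c'|$.

(c) Suppose $X\sim\nu$ and $X'\sim\nu'$ satisfy $\max_j|X_j-X_j'|\le R+Z$, with $R\ge0$ constant and $Z\ge0$ random. Then
$$|\Gamma_z(c;\nu)-\Gamma_z(c;\nu')|\le\rho R+C\,\mathbb EZ.$$

By (c) with $Z=0$, best response is a contraction on profiles of rules in the supremum norm. Hence there is a unique equilibrium $\mathbf b^*$.

**Assumption 3.3.** For each active seller and each $c\in\mathcal C_i$, the markup $b_i^*(c)-c$ lies in the interior of $M$.

For a density $f$ whose support is a compact interval, let $d_f(x)$ be the distance from $x$ to the complement of that interval. We write $f\in\mathcal D_k$ if $f\in\mathrm C^3(\mathbb R)$ and
$$
f\gtrsim d_f^{\,k},\qquad |f^{(j)}|\lesssim d_f^{\,k-j}\quad(0\le j\le3).
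$$

**Assumption 3.4.** There is $k>5$ such that each seller's cost has a density in $\mathcal D_k$ with support $\mathcal C_i$.

The densities may differ across sellers and need not be known. Examples are $\mathrm{Beta}(k+1,k+1)$ laws on arbitrarily short intervals, and sums of seven independent uniform cost components.

## 4 Proposed Algorithm

Put $q=\rho^{1/N}$. Divide time into epochs $\ell=1,2,\dots$ of lengths $n_\ell=\lceil q^{-\ell}\rceil$. Epoch $\ell$ ends at time $t_\ell=n_1+\dots+n_\ell\asymp n_\ell$.

> **Algorithm 1 (Greedy constrained least squares).** Every active seller starts with the rule $c\mapsto c+\underline m$. At the start of epoch $\ell\ge2$, the seller $i\equiv\ell\pmod N$, if active, does the following.
>
> 1. It chooses, measurably, any
> $$\hat z_\ell=(\hat\psi_\ell,\hat\gamma_\ell)\in\operatorname*{argmin}_{z\in\mathcal M}\sum_{t\le t_{\ell-1}}\big(y_i^{(t)}-\lambda_z(\mathbf p^{(t)})\big)^2 .$$
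> 2. It forms the empirical law $\hat\nu_\ell$ of its rivals' prices in epoch $\ell-1$.
> 3. It prices by the rule $b_\ell(c)=\Gamma_{\hat z_\ell}(c;\hat\nu_\ell)$ until its next turn.

The algorithm has no random perturbation, optimism, bandwidth or penalty. It uses the bounds in (2), but not $T$, $\sigma$, $\alpha$, $k$ or a concavity index $s$.

**Remark 4.1 (Taking turns).** Prices are posted simultaneously, but rules are revised one at a time. A new rule is therefore first used against the rival rules for which it was designed. This exposes its errors.

## 5 Regret Analysis

Propositions 5.1 and 5.2 and Theorem 5.3 are stated under Assumptions 3.1, 3.3 and 3.4, with all active sellers running Algorithm 1.

### 5.1 Estimation of the Model Parameters

For the seller $i$ whose turn is $\ell$, define the errors in demand, price and marginal profit:
$$
e_\ell=\lambda_{\hat z_\ell}-\lambda_i,\qquad
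\delta_\ell(c)=|b_\ell(c)-b_i^*(c)|,\qquad
\xi_\ell(c)=|G_{\hat z_\ell}(b_i^*(c);c,\nu_i^*)| .
$$
On a passive seller's turn these are zero. Let $\|\cdot\|_*$ be the $L^2$ norm under the equilibrium price law, and let $d(c)$ be the distance from a cost to the endpoints of its range.

**Proposition 5.1 (Complete learning).** There is a random variable $\Lambda\ge1$, with finite moments of all orders, such that for every $\ell\ge2$ and every interior cost $c$,
$$
\|e_\ell\|_*\le\Lambda n_\ell^{-2/5},\qquad \delta_\ell(c)\le\Lambda n_\ell^{-2/5}/d(c).
$$

The quantities that determine prices converge faster than this bound suggests.

**Proposition 5.2 (Parametric rate).** On every turn of an active seller $i$,
$$\mathbb E|\hat\gamma_\ell-\gamma_i|^2+\mathbb E\|\xi_\ell\|_2^2\lesssim1/n_\ell .$$

### 5.2 Convergence to Equilibrium and Individual Regret Bounds

**Theorem 5.3.** There is a constant $C$ such that, for every $T\ge2$:

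1. **Individual logarithmic regret:** $\operatorname{Reg}_i(T)\le C\log T$ for each active seller $i$.
2. **Convergence to equilibrium:** $\mathbb E|\mathbf p^{(T)}-\mathbf b^*(\mathbf c^{(T)})|^2\le C/T$.

The constant depends on $N$, $\sigma$, $\alpha$, the class $\mathcal M$, the markup range and the cost densities. It depends on the demand functions only through an upper bound on $\|\psi_i\|_{\mathrm C^\alpha}$, a lower bound on the nonzero $|\gamma_{ij}|$, and the margins in Assumptions 3.1 and 3.3.

### 5.3 Lower Bounds

**Theorem 5.4.** Fix $\alpha>2$ and an integer $k\ge6$. In each case below there is a family of duopolies that satisfies the hypotheses of Theorem 5.3 with uniform constants, apart from the stated change. For any policies and all large $T$, some member of the family has the stated regret.

1. With no change and linear links, $\operatorname{Reg}_1(T)\gtrsim\log T$.
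2. If $\gamma_1=0$, then $\operatorname{Reg}_1(T)\gtrsim T^{3/(2\alpha+1)}$.
3. If seller 1 never sees its rival's prices, then $\operatorname{Reg}_1(T)\gtrsim T^{3/(2\alpha+2k+3)}$, even if it knows their law.
4. If the rival's cost is uniformly distributed, then $\operatorname{Reg}_1(T)\gtrsim T^{1/(2\alpha+1)}$.

Part 2 is the counterpart of the lower bound of Chai et al. (2026), and is included for comparison.

## 6 Future Research Directions

Our constant comes from a compactness argument and may be very large. Its true dependence on $N$ and on the width of the cost ranges is open. Part 4 of Theorem 5.4 shows that some regularity of the cost densities is necessary, but we do not know the weakest sufficient condition. Finally, the least squares problem is convex for fixed $\gamma$ but not jointly, and we have not studied its computation.

## References

- Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.
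- Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31.
- Bracale, D., Banerjee, M., Sun, Y. and Shi, C. (2025a). Revenue maximization under sequential price competition via the estimation of $s$-concave demand functions. arXiv:2503.16737.
- Bracale, D., Banerjee, M., Shi, C. and Sun, Y. (2025b). Online price competition under generalized linear demands. arXiv:2511.10718.
- Chai, J., Duan, Y., Fan, J. and Wang, K. (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.
- den Boer, A. and Zwart, B. (2014). Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Härdle, W. and Stoker, T. (1989). Investigating smooth multiple regression by the method of average derivatives. *JASA* 84.
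- Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model. *Operations Research* 62.
- Kuchibhotla, A., Patra, R. and Sen, B. (2023). Semiparametric efficiency in convexity constrained single-index model. *JASA* 118.
- Li, S., Shi, C. and Mehrotra, S. (2024). LEGO: Optimal online learning under sequential price competition. Preprint.
- Light, B. and Wang, W. (2026). Conjectural variations in competitive dynamic pricing. arXiv:2602.12888.
- Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probability Theory and Related Fields* 138.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Spulber, D. (1995). Bertrand competition when rivals' costs are unknown. *Journal of Industrial Economics* 43.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
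- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix

## A Proof of Lemma 3.2

Choose a version of $\psi''$ for which (2) holds everywhere; a Dini derivative of $\psi'$ will do. Put $J=2\psi'-m\psi''$ and $H=\psi'-m\psi''$. Since $1/K\le\psi'=J-H\le(1+\rho/A)J$, we have $\mu\le J\le C$. The integrand of $G_z$ is
$$\psi(v-p)-(p-c)\psi'(v-p),\qquad v=\langle\gamma,\mathbf x\rangle .$$
Its derivatives in $p$ and $v$ are $-J$ and $H$, with $m=p-c$. Strong concavity follows.

(a) Let $p=\Gamma_z(c;\nu)$. Optimality gives $G_z(p)(p-\tilde p)\ge0\ge\widetilde G(\tilde p)(p-\tilde p)$. Hence
$$
\mu|p-\tilde p|^2\le(G_z(\tilde p)-G_z(p))(p-\tilde p)\le(G_z(\tilde p)-\widetilde G(\tilde p))(p-\tilde p).
$$

(b) The function $G_z(c+m;c,\nu)$ is Lipschitz in $c$. Applying (a) in the markup variable gives the upper bound. For the lower bound, let $\Psi(p)=\int\psi(\langle\gamma,\mathbf x\rangle-p)\,d\nu$, and let $\Pi_M$ be projection onto $M$. The optimality condition reads
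$$c=p-\Pi_M\big(-\Psi(p)/\Psi'(p)\big).\tag{3}$$
The right side is Lipschitz in $p$, because $-\Psi'\ge1/K$.

(c) Let $p,p'$ be the two best responses, say with $p<p'$. Then $G_z(p;c,\nu)\le0\le G_z(p';c,\nu')$. Integrate along the segment from $(p,X)$ to $(p',X')$, and let $\bar J$ be the average of $J$ on it. Since $A|H|\le\rho J$,
$$0\le-(p'-p)\,\mathbb E\bar J+\rho\,\mathbb E[\bar J(R+Z)].$$
Divide by $\mathbb E\bar J$ and use $\mu\le\bar J\le C$. ∎

## B Properties of the Equilibrium Prices

Fix an active seller and drop its index. Let $P$ and $X$ be its own and its rivals' equilibrium prices. Put $V=\langle\gamma,X\rangle$ and $U=V-P$. We write $\mathbb E_*$ for expectation over $(P,X)$, with any fitted model held fixed. For a function $w$ of the index, $\|w\|_*$ means $\|w(U)\|_*$.

**Lemma B.1.** Every equilibrium price has a density in $\mathcal D_k$. For some $\kappa\ge k$, the variables $V$ and $U$ have densities $f\in\mathcal D_\kappa$ and $g\in\mathcal D_{\kappa+k+1}$. The derivative of $u\mapsto\mathbb E_*[X\mid U=u]$ is $O(1/d_g(u))$.

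*Proof.* By (3) and Assumption 3.3, the inverse of an active seller's equilibrium rule is $p\mapsto p+\Psi(p)/\Psi'(p)$. The rule is bi-Lipschitz and $\Psi\in\mathrm C^\alpha$, so it is a $\mathrm C^{\alpha-1}$ diffeomorphism. Passive rules are translations.

Suppose all rules are $\mathrm C^\vartheta$, where $1<\vartheta\le4$. Then all price densities lie in $\mathrm C^{\vartheta-1}(\mathbb R)$. So does $f$, because $\gamma\ne0$. Extend $\psi$ to a compactly supported $\mathrm C^\alpha$ function. The convolution of compactly supported $\mathrm C^a$ and $\mathrm C^b$ functions has every Hölder order below $a+b$. Thus $\Psi$ has every order below $\alpha+\vartheta-1$, and the rule has every order below $\vartheta+\alpha-2$. Since $\alpha>2$, finitely many iterations show that all rules are $\mathrm C^4$ diffeomorphisms. Such maps preserve $\mathcal D_k$.

Next let $f_1\in\mathcal D_a$ and $f_2\in\mathcal D_b$. At a small distance $x$ from an endpoint of the support of $f_1*f_2$,
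$$
|f_1^{(j)}|*f_2\lesssim\int_0^xy^{a-j}(x-y)^b\,dy\asymp x^{a+b+1-j}.\tag{4}
$$
The reverse bound holds for $j=0$, and the convolution is positive inside its support. Hence $f_1*f_2\in\mathcal D_{a+b+1}$, which gives the claims about $f$ and $g$.

Finally, if $f_0$ is the density of $P$, then $\mathbb E_*[X\mid U=u]=\mathbb E_*[Xf_0(V-u)]/g(u)$. By (4), both numerator and denominator have derivative $O(g/d_g)$. ∎

**Lemma B.2.** For $z=(\tilde\psi,\tilde\gamma)\in\mathcal M$, put $e=\lambda_z-\lambda$, $D=\tilde\psi-\psi$ and $\Delta=\tilde\gamma-\gamma$.

(a) $|\Delta|+\|D\|_*\lesssim\|e\|_*$ and $\|D'\|_*^2\lesssim\|e\|_*$.

(b) For each interior cost $c$ there is $w_c\in\mathrm C^2(\mathcal U)$, independent of $z$, such that
$$
\|w_c\|_*\lesssim d(c)^{-1},\qquad\|w_c^{(j)}\|_\infty\lesssim d(c)^{-k-2-j}\quad(j=0,1,2),
$$
$$
|G_z(b^*(c);c,\nu^*)|\lesssim|\mathbb E_*[e\,w_c(U)]|+\frac{|\Delta|}{d(c)}\lesssim\frac{\|e\|_*}{d(c)} .
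$$

*Proof.* (a) Raise rival $j$'s price by a small constant $h$ and the seller's own price by $h\gamma_j$. The true index is unchanged, while the index of $z$ moves by $h\Delta_j$. So $e$ changes by at least $h|\Delta_j|/K$ in absolute value. Integrate over a small cube in the middle of the support of $(P,X)$, where the density is bounded below. This gives $|\Delta|\lesssim\|e\|_*$. The bound on $D$ follows from $|e-D(U)|\lesssim|\Delta|$. Since $\int g'^2/g<\infty$,
$$
\|D'\|_*^2=-\int D\,(D''g+D'g')\lesssim\|D\|_* .
$$

(b) Put $p=b^*(c)$ and
$$w_c(u)=\frac{f(u+p)+(p-c)f'(u+p)}{g(u)},$$
with value zero where $f(u+p)=0$. The true marginal profit vanishes at $p$. Integration by parts therefore gives
$$G_z(p;c,\nu^*)=\mathbb E_*[D(U)w_c(U)]+O(|\Delta|).$$
The support of $g$ is the difference of the supports of $V$ and $P$. So where $f(u+p)>0$, we have $d_g(u)\ge d_f(u+p)$ and $d_g(u)\gtrsim d(c)$. Lemma B.1 and the product rule give $|w_c^{(j)}|\lesssim d_g^{-k-2-j}$ there. In particular,
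$$
\|w_c\|_*^2\lesssim\int_{d(c)/C}^{C}x^{\kappa-k-3}\,dx\lesssim d(c)^{-2}.
$$
Replacing $D(U)$ by $e$ costs $O(|\Delta|\,\|w_c\|_*)$. The last inequality follows from Cauchy–Schwarz and (a). ∎

## C Concentration Inequalities

Write $\mathbb P_n$ for the average over $t\le n$, and put $r=n^{-2/5}$. "With high probability" means with probability at least $1-C\exp(-n^{1/5}/C)$. A uniformly bounded class has *entropy order* $v$ if the logarithm of its $\eta$-covering number in supremum norm is $O(\eta^{-v})$.

Bounded subsets of $\mathrm C^{1,1}(\mathcal U)$ have entropy order $1/2$, and their derivatives have order $1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $\mathcal G$ be the set of all differences $\lambda_z-\lambda_{z'}$ with $z,z'\in\mathcal M$, taken over all sellers. Then $\mathcal G$, its squares, and its products with a fixed function bounded by one have order $1/2$. Classes that also depend in a Lipschitz way on $\psi'$ and on finitely many bounded parameters have order $1$.

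**Lemma C.1.** Let $\varepsilon^{(t)}$ be one seller's noise. Let $\mathbb Q_n$ be the empirical law of $n$ independent draws from any law $Q$.

(a) For a class of entropy order $1/2$, with high probability every $h$ in the class satisfies
$$|\mathbb P_n\,\varepsilon h(\mathbf p)|\le\tfrac14\mathbb P_n h(\mathbf p)^2+Cr^2.$$

(b) For such a class, with high probability every $h$ satisfies
$$|(\mathbb Q_n-Q)h|\lesssim r(\|h\|_Q+r).$$

(c) For a class of entropy order $1$, both $\sqrt n\sup_h|\mathbb P_n\,\varepsilon h(\mathbf p)|$ and $\sqrt n\sup_h|(\mathbb Q_n-Q)h|$ have sub-Gaussian tails, uniformly in $n$.

*Proof.* By the Azuma–Hoeffding inequality, both normalized processes have sub-Gaussian increments in the supremum norm. Part (c) is then Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6).

For (a) and (b), take nets at the scales $2^{-j}r$, $j\ge0$. Their log-cardinalities are $O(2^{j/2}n^{1/5})$. Let $h_j$ approximate $h$ in the $j$th net. By a union bound, outside an event of probability $\exp(-2^{j/2}n^{1/5})$, each increment $h_{j+1}-h_j$ contributes at most
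$$C2^{-j}r\,(2^{j/2}n^{1/5}/n)^{1/2}=C2^{-3j/4}r^2.$$
These contributions sum to $O(r^2)$.

It remains to treat $h_0$. For (a), use the supermartingale $\exp(\theta\sum\varepsilon h_0-\theta^2\sigma^2\sum h_0^2/2)$ with $\theta=\pm1/(4\sigma^2)$. A union bound gives $|\mathbb P_n\varepsilon h_0|\le\frac18\mathbb P_nh_0^2+Cr^2$, and $h_0^2\le2h^2+2r^2$. For (b), Bernstein's inequality and a union bound give $|(\mathbb Q_n-Q)h_0|\lesssim r\|h_0\|_Q+r^2$. ∎

Comparing the least squares fit with the true model gives $\mathbb P_ne_\ell^2\le2\mathbb P_n\varepsilon e_\ell$ for $n=t_{\ell-1}$. So on the event in (a),
$$\mathbb P_n\,e_\ell(\mathbf p)^2\lesssim n^{-4/5}.\tag{5}$$

## D Proof of Proposition 5.1

We use the following fact, which is proved by induction. Let $0<\theta<1$. If nonnegative numbers satisfy $x_\ell\le\theta^N\max_{1\le j\le N}x_{\ell-j}+y_\ell$ for $\ell\ge\ell_1$, then
$$
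x_\ell\le\theta^{\ell-\ell_1}\max_{1\le j\le N}x_{\ell_1-j}+\sum_{j=\ell_1}^\ell\theta^{\ell-j}y_j.\tag{6}
$$

Put $r_\ell=n_\ell^{-2/5}$. Given the history at the start of epoch $\ell$, the price vectors in that epoch are independent with a common law $Q_\ell$. The rivals of the revising seller have the same price law $\nu_\ell$ in epochs $\ell-1$ and $\ell$. Put
$$
\zeta_\ell=\sup_{z,c,p}|G_z(p;c,\hat\nu_\ell)-G_z(p;c,\nu_\ell)|,\qquad
R_\ell=\sup_c\big(\delta_\ell(c)-\xi_\ell(c)/\mu\big)_+ .
$$

**Step 1: a recursion for the price error.** In $b_\ell=\Gamma_{\hat z_\ell}(\cdot\,;\hat\nu_\ell)$, replace $\hat\nu_\ell$ first by $\nu_\ell$ and then by $\nu_i^*$. By Lemma 3.2(a), the first replacement costs at most $\zeta_\ell/\mu$, and the final rule is within $\xi_\ell/\mu$ of $b_i^*$. For the second replacement, couple the two laws through the rivals' costs and use Lemma 3.2(c). For $\ell\ge N+2$ this yields
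$$
R_\ell\le\rho\max_{1\le j<N}R_{\ell-j}+C\sum_{1\le j<N}\|\xi_{\ell-j}\|_1+C\zeta_\ell .\tag{7}
$$
Since $k>3$, the function $1/d$ lies in $L^4$. Lemma B.2(b) gives
$$
\|\xi_\ell\|_4\lesssim\|e_\ell\|_*,\qquad
\delta_\ell(c)\lesssim R_\ell+\|e_\ell\|_*/d(c).\tag{8}
$$

**Step 2: accuracy on past designs.** For each epoch $\ell$, consider three events:

- Lemma C.1(a) holds for $\mathcal G$ and every active seller at $n=t_\ell$.
- Lemma C.1(b) holds for the squares of $\mathcal G$ on the sample of epoch $\ell$.
- $\zeta_{\ell+1}\le r_\ell$.

Each holds with high probability, the last by Lemma C.1(c). Let $L$ be the last epoch in which one fails, or $N+2$ if that is larger. Then $n_L$ has finite moments of all orders. The second event implies $\|h\|_Q^2\lesssim\mathbb Q_nh^2+r^2$ for $h\in\mathcal G$. Together with (5), this gives
$$
\|e_\ell\|_{Q_j}^2\lesssim n_\ell^{1/5}/n_j\qquad(L<j<\ell).\tag{9}
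$$

Let $\omega(\eta)$ be the supremum of $\max_{\operatorname{supp}Q}(|e|+|\nabla e|)$ over $e\in\mathcal G$ and laws $Q$ with $\|e\|_Q\le\eta$. Here $Q$ ranges over price laws generated by feasible rules obeying the bi-Lipschitz bounds of Lemma 3.2(b); we take these bounds to cover fixed markups too.

We claim that $\omega(\eta)\to0$ as $\eta\to0$. Otherwise, by Arzelà–Ascoli, a sequence of counterexamples has a limit, with convergence in $\mathrm C^1$ for $e$ and uniform convergence for the rules. The limiting $e$ vanishes on the limiting support. That support is a box with nonempty interior, so $\nabla e$ vanishes there too. This is a contradiction.

Now couple $Q_{\ell-1}$ with the equilibrium law through the costs, and expand $e_\ell$ around the posted price. Its gradient is uniformly Lipschitz. By (9), for $\ell\ge L+2$,
$$
\|e_\ell\|_*\lesssim r_\ell+\omega(Cr_\ell)Y_\ell+Y_\ell^2,\qquad Y_\ell=\max_{1\le j\le N}\|\delta_{\ell-j}\|_4.\tag{10}
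$$

**Step 3: a neighborhood of equilibrium is attracting.** Put $S_\ell=\max\{R_\ell,C_1\|e_\ell\|_*\}$ and $\bar S_\ell=\max_{1\le j\le N}S_{\ell-j}$. For a large enough constant $C_1$, (7) and (8) give $R_\ell\le\sqrt\rho\,\bar S_\ell+Cr_\ell$ when $\ell\ge L+2$. Also $Y_\ell\lesssim\bar S_\ell$ by (8). So (10) provides deterministic $\eta_0>0$ and $\ell_0\ge2$ such that
$$
\ell\ge L+\ell_0,\quad\bar S_\ell\le\eta_0\quad\Longrightarrow\quad S_\ell\le\sqrt\rho\,\bar S_\ell+Cr_\ell\le\eta_0.\tag{11}
$$

**Step 4: the neighborhood is reached.** We use a pigeonhole argument in the spirit of Russo and Van Roy (2013). Fix $\eta>0$ and an integer $H>2N$. Partition $\mathcal G$ into finitely many cells of diameter at most $\eta$ in supremum norm. Label epoch $\ell$ by its seller and by the cell of $e_\ell$. Let $J$ be the number of labels.

Consider a window of $(J+1)H$ consecutive epochs starting at $L+\ell_0'$, where $\ell_0'\ge\ell_0$ is deterministic. Call an epoch *confirmed* if its label occurs again later in the window. At most $J$ epochs are unconfirmed. Hence some $H$ consecutive epochs are all confirmed.

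If $\ell$ is confirmed by $\ell'>\ell$, then (9) gives
$$
\|e_\ell\|_{Q_\ell}\le\eta+\|e_{\ell'}\|_{Q_\ell}\le\eta+Cq^{-(J+1)H/10}r_\ell\le2\eta,
$$
provided $\ell_0'$ is large in terms of $\eta$ and $H$. We may also assume $\zeta_\ell\le\eta$. Thus $|e_\ell|+|\nabla e_\ell|\le\omega(2\eta)$ on $\operatorname{supp}Q_\ell=b_\ell(\mathcal C_i)\times\operatorname{supp}\nu_\ell$.

Apply Lemma 3.2(a) to the true model with $\tilde p=b_\ell(c)$. It shows that $b_\ell$ is within $C(\omega(2\eta)+\eta)$ of the true best response to $\nu_\ell$. Lemma 3.2(c) then gives
$$
\|\delta_\ell\|_\infty\le\rho\max_{1\le j<N}\|\delta_{\ell-j}\|_\infty+C(\omega(2\eta)+\eta).
$$
This is trivially true on passive turns. By (6), $\|\delta_\ell\|_\infty\lesssim q^H+\omega(2\eta)+\eta$ in the last $2N$ of the $H$ epochs. We have $R_\ell\le\|\delta_\ell\|_\infty$, and (10) controls $\|e_\ell\|_*$ in the last $N$ of them.

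Choose $\eta$ small, $H$ large, and then $\ell_0'$ large. We obtain $\bar S_{\ell_1}\le\eta_0$ for some $\ell_1$ with $L+\ell_0\le\ell_1\le L+C$.

**Step 5: conclusion.** Apply (11) and (6), with $\theta=\sqrt q$. Since $r_\ell\asymp q^{2\ell/5}$, we get $S_\ell\lesssim n_L^{2/5}r_\ell$ for $\ell\ge\ell_1$. The same bound holds for earlier $\ell$ because $S_\ell$ is bounded. By (8), the proposition holds with $\Lambda=Cn_L^{2/5}$. ∎

## E Proof of Proposition 5.2

It suffices to treat large $\ell$. Put $n=t_{\ell-1}$ and $\bar r=n^{-2/5+\epsilon}$, where $\epsilon\in(0,1/40]$ is chosen in Step 4. Define $e,D,\Delta$ as in Lemma B.2 for the fitted model $(\hat\psi,\hat\gamma)$.

In period $t$, let $\mathbf p_t$ be the posted price vector and $\mathbf x_t$ its rival part. Let $\mathbf p_t^*=\mathbf b^*(\mathbf c^{(t)})$, with rival part $X_t$ and true index $U_t$. The $\mathbf p_t^*$ are independent draws from the equilibrium law. Let $u_t$ and $\hat u_t$ be the true and fitted indices of $\mathbf p_t$. By Proposition 5.1,
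$$
a_t:=|\mathbf p_t-\mathbf p_t^*|\lesssim\Lambda t^{-2/5}B_t,\qquad B_t=\sum_j1/d(c_j^{(t)}),\qquad\mathbb EB_t^4<\infty.\tag{12}
$$

Let $\Omega$ be the event on which $\Lambda\le n^\epsilon$, Lemma C.1(a) holds for $\mathcal G$, and $\mathbb P_nD'(U_t)^2\le\|D'\|_*^2+\bar r$. By Proposition 5.1 and Lemma C.1, $\mathbb P(\Omega^c)\lesssim1/n$. Write $\|Y\|_\Omega=(\mathbb E[|Y|^2\mathbf 1_\Omega])^{1/2}$.

On $\Omega$, Proposition 5.1, Lemma B.2(a), (5) and (12) give
$$
\|e\|_*^2+|\Delta|^2+\mathbb P_ne(\mathbf p_t)^2\lesssim\bar r^2,\qquad
\mathbb P_n\big(D'(U_t)^2+|\nabla e(\mathbf p_t^*)|^2\big)\lesssim\bar r,\qquad
\mathbb P_na_t^2\lesssim\bar r^2W.\tag{13}
$$
Here we used $|\nabla e(\mathbf p_t^*)|\lesssim|D'(U_t)|+|\Delta|$. The variable $W=n^{-1/5}\sum_{t\le n}t^{-4/5}B_t^2$ has bounded second moment.

**Step 1: passing to the equilibrium law.** For every bounded deterministic function $\phi$ on $\mathcal P$,
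$$
\big\|\mathbb P_ne(\mathbf p_t)\phi(\mathbf p_t^*)-\mathbb E_*[e\phi]\big\|_\Omega\lesssim\bar r^{3/2}(\|\phi\|_*\|\phi\|_\infty)^{1/2}+\bar r^2\|\phi\|_\infty.\tag{14}
$$
To see this, write $|e(\mathbf p_t)-e(\mathbf p_t^*)|\lesssim|\nabla e(\mathbf p_t^*)|a_t+a_t^2$. The second term contributes $O(\bar r^2\|\phi\|_\infty)$ by (13). By Cauchy–Schwarz, (12) and (13), the squared $\|\cdot\|_\Omega$ norm of the first contribution is at most
$$
C\bar r\cdot\bar r^2\,\mathbb E[B_1^2\phi(\mathbf p_1^*)^2]\lesssim\bar r^3(\mathbb E_*\phi^4)^{1/2}\le\bar r^3\|\phi\|_*\|\phi\|_\infty .
$$
Finally, apply Lemma C.1(b) to the class $\mathcal G\phi/\|\phi\|_\infty$. It bounds $\mathbb P_n(e\phi)(\mathbf p_t^*)-\mathbb E_*[e\phi]$ by $O(\bar r^2\|\phi\|_\infty)$. Its exceptional event has exponentially small probability, so it contributes no more than this.

**Step 2: the normal equation for the link.** For every deterministic $w\in\mathrm C^2(\mathcal U)$,
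$$
\big\|\mathbb E_*[e\,w(U)]\big\|_\Omega\lesssim n^{-1/2}\|w\|_*+\bar r^{3/2}(\|w\|_*\|w\|_\infty)^{1/2}+\bar r^2\|w\|_{\mathrm C^2}.\tag{15}
$$
By homogeneity we may take $\|w\|_{\mathrm C^2}$ equal to a small constant. Then $\psi\pm w\in\mathcal F$ by Assumption 3.1. Since $\mathcal F$ is convex, moving $\hat\psi$ towards $\psi\pm w$ cannot reduce the squared error. Thus $\mathbb P_n(e(\mathbf p_t)-\varepsilon_t)(\pm w-D)(\hat u_t)\ge0$, that is,
$$
\big|\mathbb P_n(e(\mathbf p_t)-\varepsilon_t)w(\hat u_t)\big|\le\mathbb P_n(\varepsilon_t-e(\mathbf p_t))D(\hat u_t).
$$
As a function of prices, $D(\hat u)$ belongs to $\mathcal G$ and differs from $e$ by $O(|\Delta|)$. Lemma C.1(a) and (13) therefore bound the right side by $C\bar r^2$ on $\Omega$.

We next replace $\hat u_t$ in both terms on the left. The function $w(\hat u)-w(u)$ is the difference of two members of $\mathcal G$, namely $\lambda_{(\psi+w,\hat\gamma)}-\lambda_{(\psi+w,\gamma)}$ and $\lambda_{(\psi,\hat\gamma)}-\lambda_{(\psi,\gamma)}$. Each has supremum norm $O(|\Delta|)$. Hence on $\Omega$,
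$$|\mathbb P_n\varepsilon_t(w(\hat u_t)-w(u_t))|\lesssim\bar r^2.$$
Since $|\hat u_t-U_t|\lesssim|\Delta|+a_t$, Cauchy–Schwarz gives
$$\|\mathbb P_ne(\mathbf p_t)(w(\hat u_t)-w(U_t))\|_\Omega\lesssim\bar r^2.$$
The remaining noise term is a martingale average. By (12),
$$
\mathbb E(\mathbb P_n\varepsilon_tw(u_t))^2\lesssim n^{-1}\big(\|w\|_*^2+\mathbb E\,\mathbb P_na_t^2\big)\lesssim n^{-1}\|w\|_*^2+\bar r^4 .
$$
Together these bound $\|\mathbb P_ne(\mathbf p_t)w(U_t)\|_\Omega$ by $C(n^{-1/2}\|w\|_*+\bar r^2)$. Now (14) gives (15).

**Step 3: the index.** For large $n$, we have $\|\hat\gamma\|_1<A$ on $\Omega$. Differentiating the squared error in $\gamma$ gives
$$\mathbb P_n(e(\mathbf p_t)-\varepsilon_t)\hat\psi'(\hat u_t)\mathbf x_t=0.$$
The noise part has $\|\cdot\|_\Omega$ norm $O(n^{-1/2})$, by Lemma C.1(c). Moreover,
$$|\hat\psi'(\hat u_t)\mathbf x_t-\psi'(U_t)X_t|\lesssim|D'(U_t)|+|\Delta|+a_t.$$
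So (13) and (14) yield
$$\|\mathbb E_*[e\,\psi'(U)X]\|_\Omega\lesssim n^{-1/2}+\bar r^{3/2}\lesssim n^{-1/2}.$$

Put $w^\circ(u)=\psi'(u)\mathbb E_*[X\mid U=u]$, extended by zero outside the support of $g$. Let $w$ be its mollification at scale $h=n^{-1/8}$. Then $w$ is bounded and $\|w\|_{\mathrm C^2}\lesssim h^{-2}$. By Lemma B.1, $|w-w^\circ|\lesssim h/d_g$, so $\|w-w^\circ\|_*\lesssim h$. Applying (15) to each coordinate of $w$ gives
$$
\|\mathbb E_*[e\,w^\circ(U)]\|_\Omega\lesssim n^{-1/2}+\bar r^{3/2}+\bar r^2h^{-2}+\bar rh\lesssim n^{-1/2}.
$$
Thus $\phi=\psi'(U)(X-\mathbb E_*[X\mid U])$ satisfies $\|\mathbb E_*[e\phi]\|_\Omega\lesssim n^{-1/2}$.

On the other hand,
$$e=D(U)+\psi'(U)\langle\Delta,X\rangle+O(|\Delta||D'(U)|+|\Delta|^2).$$
Since $\mathbb E_*[\phi\mid U]=0$, we obtain $\mathbb E_*[e\phi]=\mathbb E_*[\phi\phi^\top]\Delta+O(\bar r^{3/2})$ on $\Omega$. The eigenvalues of $\mathbb E_*[\phi\phi^\top]$ are bounded below. Indeed, the shift in the proof of Lemma B.2(a) leaves $U$ unchanged and changes $\langle v,X\rangle$ by a fixed multiple of $v_j$, so $\|\langle v,\phi\rangle\|_*\gtrsim|v|$. Hence $\|\Delta\|_\Omega\lesssim n^{-1/2}$.

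**Step 4: marginal profit.** Write $d=d(c)$. Lemma B.2(b), (13) and (15) give two bounds:
$$
\|\xi_\ell(c)\|_\Omega^2\lesssim\bar r^2d^{-2},\qquad
\|\xi_\ell(c)\|_\Omega^2\lesssim n^{-1}d^{-2}+\bar r^3d^{-k-3}+\bar r^4d^{-2k-8}.
$$
Define $d_0$ by $\bar r^2d_0^{k-1}=1/n$. Use the first bound for $d\le d_0$ and the second for $d>d_0$. The cost density is $O(d^k)$, so
$$
\mathbb E\big[\|\xi_\ell\|_2^2\mathbf 1_\Omega\big]\lesssim n^{-1}+\bar r^3d_0^{-2}+\bar r^4d_0^{-k-7}.
$$
At $\epsilon=0$, the last two terms are powers of $n$ with exponents
$$
-\frac65+\frac2{5(k-1)}\qquad\text{and}\qquad-\frac85+\frac{k+7}{5(k-1)} .
$$
Both are below $-1$ because $k>5$, and they remain so for small $\epsilon>0$. Finally, $\Delta$ and $\xi_\ell$ are bounded, so $\Omega^c$ contributes $O(1/n)$. ∎

## F Proof of Theorem 5.3

Lemma C.1(c) gives $\mathbb E\zeta_\ell^2\lesssim q^\ell$, and Proposition 5.2 gives $\mathbb E\|\xi_\ell\|_2^2\lesssim q^\ell$. Apply (6) to (7) with $\theta=q$, and then Minkowski's inequality:
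$$
(\mathbb ER_\ell^2)^{1/2}\lesssim q^\ell+\sum_{j\le\ell}q^{\ell-j}q^{j/2}\lesssim q^{\ell/2}.
$$
Since $\delta_\ell\le R_\ell+\xi_\ell/\mu$, we have $\mathbb E\|\delta_\ell\|_2^2\lesssim1/n_\ell$. Apart from boundedly many initial periods, each rule in force at time $t$ was adopted in an epoch with $n_\ell\asymp t$. Current costs are independent of these rules. This proves part 2.

By strong concavity, seller $i$'s loss in period $t$ is at most $G_{z_i}(p_i^{(t)};c_i^{(t)},\nu_i^{(t)})^2/(2\mu)$. Marginal profit vanishes at equilibrium, and its integrand is Lipschitz in all prices. By Jensen's inequality, the expected loss is therefore at most $C\,\mathbb E|\mathbf p^{(t)}-\mathbf b^*(\mathbf c^{(t)})|^2\lesssim1/t$. Summing over $t$ proves part 1. ∎

## G Proof of Theorem 5.4

Take $M=[0,5]$, $A=\rho=1/2$ and $K=20$. Seller 1's cost has density proportional to $c^k(1-c)^k$ on $[0,1]$. The active sellers' demands are conditionally independent Bernoulli variables. In every construction below, their means stay away from $0$ and $1$ at all prices that can be posted.

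**Part 1.** Let both sellers be active, with the same cost law and $\gamma_1=\gamma_2=1/4$. Take $\psi_2(u)=(7+u)/10$ and $\psi_1(u)=(\theta+u)/10$, where $\theta\in[6.5,7.5]$. Let $v_t$ be the conditional mean of $p_2^{(t)}/4$ given the past. Seller 1's best response is $(\theta+v_t+c_1^{(t)})/2$, which is always interior. Its loss is therefore
$$(\hat\theta_t-\theta)^2/40,\qquad\hat\theta_t=2p_1^{(t)}-c_1^{(t)}-v_t.$$
This $\hat\theta_t$ is an estimator based on the joint history, whose Fisher information about $\theta$ is $O(t)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the expected Fisher information plus that of the prior. With a fixed smooth prior, the average loss is $\gtrsim1/t$. Sum over $t$.

**Parts 2–4: construction.** Let seller 2 be passive with zero markup, and put $V=\gamma_1p_2$. In part 2, $V=0$. Otherwise take $\gamma_1=1/4$, and let $V$ have density proportional to $v^\kappa(1-v)^\kappa$ on $[0,1]$. Here $\kappa=k$ in part 3 and $\kappa=0$ in part 4.

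For the link $(7+u)/10$, the optimal rule is $b_0(c)=(7+\mathbb EV+c)/2$. Its range has length $1/2$. Place $J\asymp1/h$ points $\bar p_j$, spaced $2h$ apart, in the middle half of this range. Let $\varphi\ne0$ be smooth, supported in $[-1,1]$, and orthogonal to all polynomials of degree at most $2k$. For $\tau\in\{\pm1\}^J$ and a small constant $\iota>0$, put
$$
\psi_\tau(u)=\frac{7+u}{10}+\iota h^\alpha\sum_j\tau_j\,\varphi\Big(\frac{u+\bar p_j}h\Big).
$$
These links are bounded in $\mathrm C^\alpha$. They satisfy (2) and Assumption 3.3 with fixed margins. The $j$th bump changes expected demand at price $p$ by $\tau_j\chi(p-\bar p_j)$, where
$$\chi(x)=\iota h^\alpha\,\mathbb E\varphi((V-x)/h).$$

Let $a=\alpha$ in part 2 and $a=\alpha+\kappa+1$ otherwise. For small $h$:

- $\chi$ vanishes outside the $h$-neighborhoods of $0$ and $1$;
- $|\chi|\lesssim\iota h^a$;
- $|\chi'|\gtrsim\iota h^{a-1}$ on $hI$, for a fixed interval $I\subset(-1,1)$.

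These are immediate when $V=0$. Otherwise the first follows from the vanishing moments of $\varphi$. Near zero,
$$
\chi(hx)=C\iota h^a\big(\Phi(x)+O(h)\big),\qquad\Phi(x)=\int\varphi(y)(x+y)^\kappa\mathbf 1_{x+y>0}\,dy,
$$
with the error measured in $\mathrm C^1[-1,1]$. The function $\Phi$ is not constant there, because $\Phi^{(\kappa+1)}(x)=\kappa!\,\varphi(-x)$. The same expansion applies near $1$. This gives the other two properties.

**Loss from a wrong sign.** With probability $\gtrsim h$, the current cost satisfies $b_0(c)\in\bar p_j+hI$. These events are disjoint in $j$ and independent of the past. On the $j$th event, marginal profit at $b_0(c)$ equals $\tau_j(\chi+(b_0(c)-c)\chi')$, evaluated at $b_0(c)-\bar p_j$. Its magnitude is $\gtrsim\iota h^{a-1}$, and its sign flips with $\tau_j$. Profit is concave with bounded second derivative. So any price weakly on the wrong side of $b_0(c)$ loses $\gtrsim\iota^2h^{2a-2}$.

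**Indistinguishability.** Given what seller 1 observes, flipping $\tau_j$ changes the probability of a sale by $O(\iota h^{a'})$. Here $a'=a$ in parts 2 and 3, and $a'=\alpha$ in part 4, where $V$ is observed. In any period, at most two indices $j$ affect this probability.

By the chain rule, the Kullback–Leibler divergence between the laws of seller 1's observations under $\tau$ and under its $j$th flip, averaged over $\tau$ and $j$, is $O(\iota^2h^{2a'}T/J)$. Take $h=T^{-1/(2a'+1)}$ and $\iota$ small. Pinsker's inequality makes the average total variation distance at most $1/2$.

Thus, averaged over $\tau$ and $j$, the seller prices on the wrong side with conditional probability at least $1/4$. Summing over periods and over the $J$ events gives average regret $\gtrsim Th^{2a-2}$. This equals $T^{3/(2a+1)}$ in parts 2 and 3, and $T^{1/(2\alpha+1)}$ in part 4. ∎
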